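# One Model for Every Constraint Level: Splicing Algorithms for Neyman–Pearson Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

In Neyman–Pearson classification (NPC) with the cross-entropy loss, suitable constraint levels are rarely known in advance, and each new choice calls for a new training run. We ask how large a model must be to serve all levels at once. Call a score $\varepsilon$-universal if, for every choice of levels, a shift of its $J$ class intercepts solves the NPC problem to accuracy $\varepsilon$. For an arbitrary model class, convex or not, we build such a score from $O(J^2\log^2(J/\varepsilon))$ class-weighted models. For small $\varepsilon$ this number is optimal up to one logarithm. For gradient boosting machines (GBMs) and fixed $J$, the whole construction takes $\widetilde O(1/\varepsilon)$ weak-learner calls. Up to logarithms, a single level already requires that many. The models must be combined nonlinearly: a pool of weak learners that serves all levels by reweighting needs size $\widetilde\Theta(\varepsilon^{-(J+1)/2})$ in the worst case, even when arbitrary real coefficients are allowed.

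## 1 Introduction

NPC minimizes a classification risk while keeping the loss of each class $j$ below a level $\alpha_j$. Lin and Deng (2023) solve its cross-entropy version with off-the-shelf GBMs. Their ABPP method reaches accuracy $\varepsilon$ after $O(1/\varepsilon)$ GBM subproblems, for one vector $\alpha$. A cross-entropy level does not translate directly into an error rate, so their experiments set $\alpha$ by a heuristic and reset it halfway through training. A user who wants to explore the trade-off between the classes must train again and again. This suggests a question: *how many models, and how many trees, are needed so that $\alpha$ can be chosen after training?*

**Thresholds and solution paths.** The cheapest approach trains one model and shifts its intercepts. This is exact for the true class probabilities (Elkan, 2001), and it underlies plug-in NPC (Tian and Feng, 2021). For a misspecified model, retraining with class weights can do better (Bach et al., 2006). The alternative is to store an approximation of the Pareto frontier (Diakonikolas and Yannakakis, 2008; Giesen et al., 2012). A curved frontier in $\mathbb R^J$ takes on the order of $\varepsilon^{-(J-1)/2}$ points. Selecting from a shared pool of trees was recently explored experimentally for fairness (arXiv:2612.41119). For a single $\alpha$, the level conditional gradient method (Cheng et al., 2022) uses $\widetilde O(\varepsilon^{-2})$ linear minimizations, which here are weak-learner calls.

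**Predictors that serve many objectives.** Omnipredictors (Gopalan et al., 2022, 2023) can be post-processed to compete with a class under many losses. They extend to constraints (Hu et al., 2023) and to reweighted distributions (Kim and Perdomo, 2023). These are the closest results in aim, and they cover far more losses than we do. The bounds we know for them involve at least order $\varepsilon^{-2}$ weak hypotheses. Closest in technique are the aggregation rules of Mansour et al. (2008) and Chernov and Vovk (2009), and the patch-and-repair scheme of Globus-Harris et al. (2022), which accepts $O(1/\varepsilon)$ improving models. Our basic update is a class-weight analogue of such a patch. Used alone, it also needs $O(1/\varepsilon)$ models. The main new step reduces this number to a polylogarithm.

**Contributions.**

1. We give the Pairwise Splicing method (PSM). For any model class it combines $O(J^2\log^2(J/\varepsilon))$ class-weighted models into one score that serves every $\alpha$. The combining circuit has size $\widetilde O(J^6/\varepsilon)$.

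2. For GBMs with coefficient budget $B$ and fixed $J$, we implement PSM with $\widetilde O(B)$ boosting runs that use only sample weights and a base score. The total number of weak-learner calls and the size of the final model are both $\widetilde O(B^2/\varepsilon)$.

3. We show that $\Omega(J^2\log(1/(J\varepsilon)))$ models and $\Omega(B^2/\varepsilon)$ trees can be necessary, however they are combined. If the combination must remain additive, the optimal exponent of $1/\varepsilon$ rises from $1$ to $(J+1)/2$. For seven classes, as in the Drybean task of Lin and Deng, it rises from $1$ to $4$.

## 2 Background and preliminaries

Let $J\ge2$ and $0<\varepsilon\le1/2$. We write $\Sigma$ for the probability simplex in $\mathbb R^J$, $\circ$ for the entrywise product, and $x^\pm=\max\{\pm x,0\}$. Logarithms are natural unless a base is shown. The notation $\widetilde O$ hides polylogarithmic factors.

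Class $j$ has a distribution $P_j$, with expectation $\mathbb E_j$, on a finite feature set $\mathcal A$. Typically $P_j$ is an empirical distribution. None of our bounds depends on $|\mathcal A|$. A *score* is a map $G:\mathcal A\to\mathbb R^J$. A *predictor* is a map $p:\mathcal A\to\Sigma$ with positive entries. For $\lambda\in\mathbb R^J_+$, put
$$\ell_j(p)=-\mathbb E_j\log p_j,\qquad \ell_j(G)=\ell_j(\operatorname{softmax}G),\qquad \mathcal L_\lambda=\sum_j\lambda_j\ell_j .$$
Given a class $\mathcal F$ of scores and $w\in\Sigma$, the NPC problem is
$$\min_{G\in\mathcal F}\ \mathcal L_w(G)\quad\text{s.t.}\quad \ell_j(G)\le\alpha_j,\quad j\in[J]. \tag{2.1}$$
This is the problem of Lin and Deng, with losses averaged within classes and objective weights that depend only on the class.

**Definition 1 (GBM class).** Let $\mathcal H=-\mathcal H$ be a finite set of weak learners $h:\mathcal A\to[-1,1]^J$, which we also call trees. The GBM class with budget $B$ and free intercepts is $\mathcal F_B=\mathbb R^J+B\operatorname{conv}\mathcal H$. A *weak-learner call* maximizes a given linear functional over $\mathcal H$.

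**Definition 2 (Universal score).** A score $F$ is *$\varepsilon$-universal* for $\mathcal F$ if, for every $G\in\mathcal F$, some $c\in\mathbb R^J$ satisfies $\ell_j(F+c)\le\ell_j(G)+\varepsilon$ for all $j$.

Given such an $F$, every feasible instance of (2.1) reduces to a convex program in $J$ variables: minimize $\mathcal L_w(F+c)$ subject to $\ell_j(F+c)\le\alpha_j+\varepsilon$. Its value exceeds that of (2.1) by at most $\varepsilon$. The score $F$ need not lie in $\mathcal F$. The additive counterpart of Definition 2 lets the user refit every coefficient.

**Definition 3 (Sufficient pool).** A set $S\subseteq\mathcal H$ is *$\varepsilon$-sufficient* for $\mathcal F_B$ if, for every $G\in\mathcal F_B$, some $G'\in\mathbb R^J+\operatorname{span}S$ satisfies $\ell_j(G')\le\ell_j(G)+\varepsilon$ for all $j$.

Finally, let $v(\lambda)=\inf_{G\in\mathcal F}\mathcal L_\lambda(G)$. For $\lambda$ with positive entries, define
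$$p^\lambda=\frac{\lambda\circ p}{\langle\lambda,p\rangle}=\operatorname{softmax}(\log p+\log\lambda),\qquad V_\lambda(p)=\mathcal L_\lambda(p^\lambda).$$
Thus $V_\lambda(p)$ is the loss obtained by shifting intercepts, and $v(\lambda)$ is the loss obtained by retraining.

## 3 The Pairwise Splicing Method

The method has a parameter $\theta\in(0,1]$ and a positive integer parameter $L$. We set
$$T=\lceil16J^2L^2/\theta\rceil,\qquad\beta=\frac{\varepsilon}{2T},\qquad\delta=2^{-L},\qquad\text{and require }\delta\le\beta. \tag{3.1}$$
In particular, $\delta\le\varepsilon\theta/(32J^2L^2)$. We work on the grid
$$\Lambda=\{\lambda\in(\delta\mathbb Z)^J:\ \delta\le\lambda_j\le1,\ \|\lambda\|_1\le2\},\qquad \operatorname{gap}_\lambda(p)=V_\lambda(p)-v(\lambda-\delta\mathbf 1).$$
The class $\mathcal F$ enters only through the following subroutine.

**Definition 4 ($\theta$-challenger).** A challenger receives a predictor $p$ with entries at least $\delta^3$, a set $\Lambda'\subseteq\Lambda$, and a number $D>\varepsilon$. It does one of two things:

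- it returns $\lambda\in\Lambda'$ and a predictor $g$ with $V_\lambda(p)-\mathcal L_\lambda(g)\ge\theta D$; or
- it correctly certifies that $\operatorname{gap}_\lambda(p)\le D/2$ for all $\lambda\in\Lambda'$.

A returned pair $(\lambda,g)$ is absorbed by three operations. All formulas are applied pointwise on $\mathcal A$.

**Split.** Let $q=p^\lambda$ and $e=g-q$. Write the change from $q$ to $g$ as exchanges between pairs of classes:
$$u_{jk}=\frac{e_j^+e_k^--e_j^-e_k^+}{q_j\sum_ie_i^+}\qquad(u_{jk}=0\text{ where }e=0). \tag{3.2}$$

**Transfer.** For $\mu\in\Lambda$ and $j<k$, put $\kappa_{jk}(\mu)=\min\{\mu_j/\lambda_j,\ \mu_k/\lambda_k\}$. Let $g_\mu^{jk}$ agree with $p^\mu$, except that its entries $j$ and $k$ are
$$p_j^\mu\Big(1+\frac{\kappa_{jk}(\mu)\lambda_j}{\mu_j}u_{jk}\Big)\quad\text{and}\quad p_k^\mu\Big(1+\frac{\kappa_{jk}(\mu)\lambda_k}{\mu_k}u_{kj}\Big). \tag{3.3}$$
Let $g_\mu$ minimize $\mathcal L_\mu$ among $p^\mu$ and the predictors $g_\mu^{jk}$.

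**Merge.** Start from the uniform predictor $p'$. While some $\mu\in\Lambda$ has $V_\mu(p')>\mathcal L_\mu(g_\mu)+\beta$, perform the *splice*
$$p'\leftarrow p'-\mu\circ p'+\langle\mu,p'\rangle\, g_\mu. \tag{3.4}$$
A splice withdraws a fraction $\mu_j$ of the mass of each class $j$ and redistributes it according to $g_\mu$. At the end, add $\delta^2/4$ to every entry of $p'$ and normalize.

> **Algorithm 1. The Pairwise Splicing method (PSM)**
>
> 1. Set $p\leftarrow$ uniform, $D\leftarrow2\log J$, and $b(\lambda)\leftarrow0$ for all $\lambda\in\Lambda$.
> 2. While $D>\varepsilon$:
>    - Let $\Lambda'=\{\lambda\in\Lambda:V_\lambda(p)-b(\lambda)>D/2\}$, and call the challenger on $(p,\Lambda',D)$.
>    - If it returns $(\lambda,g)$, replace $p$ by the result of Split, Transfer and Merge. We call this a *round*.
>    - Otherwise set $b(\lambda)\leftarrow V_\lambda(p)-D/2$ for $\lambda\in\Lambda'$, and then set $D\leftarrow D/2$.
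> 3. Output $F=\log p$.

**Why pairs?** An improvement at weights $\lambda$ carries over to every $\mu\ge\lambda$. However, weight vectors are rarely comparable in all $J$ coordinates, and counting on that basis gives a bound exponential in $J$. The split (3.2) loses none of the improvement, and each piece carries over as soon as two coordinates are comparable. Only $O(J^2L)$ types of piece then have to be tracked.

The main guarantee is as follows. All proofs are in the appendix.

**Theorem 1.** *Under (3.1) and with any $\theta$-challenger, PSM performs fewer than $T$ rounds and outputs an $\varepsilon$-universal score. At any point of $\mathcal A$, this score is computed from the values of the returned predictors by $O(T^2J^2\log J/\varepsilon)$ elementary operations.*

Here the elementary operations are arithmetic, comparison, $\exp$ and $\log$. Plain retraining is a $1/4$-challenger, which gives the next result.

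**Corollary 1.** *Every nonempty class $\mathcal F$ has an $\varepsilon$-universal score that is computed from $O(J^2\log^2(J/\varepsilon))$ of its members by $\widetilde O(J^6/\varepsilon)$ elementary operations. Each of these members approximately minimizes a class-weighted cross-entropy. For $\mathcal F=\mathcal F_B$ with $B\ge1$, they can be chosen to contain $O(J^2B^2\varepsilon^{-1}\log^2(J/\varepsilon))$ trees in total.*

**Remark 1.** Corollary 1 bounds the number of models that are kept. Its challenger may train a model at every grid point before finding one worth keeping. The next section avoids this for GBMs. Both versions scan $\Lambda$ when merging, so we do not claim a running time polynomial in $J$.

## 4 A GBM-based Challenger

Let $\mathcal F=\mathcal F_B$ with $B\ge1$, and set
$$R=3B+5L,\qquad N=(L+2)^J,\qquad s_0=\frac1{32NR},\qquad\theta=\frac{s_0}{8N}. \tag{4.1}$$
Take the least $L$ for which (3.1) holds. For fixed $J$, this gives $L=O(\log(B/\varepsilon))$.

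Put $i_j(\lambda)=\lfloor\log_2(1/\lambda_j)\rfloor\in\{0,\dots,L\}$. A *box* consists of all points of $\Lambda$ with given values of $i_1,\dots,i_J$. Within a box, the pseudo-residual is nearly a polynomial of low degree in $\lambda$. Hence it is enough to boost at a few interpolation nodes.

For a nonempty $E\subseteq\Lambda$, a *spanner* is a set of at most $N$ points $\mu^i\in E$ such that
$$|\pi(\lambda)|\le\sum_i|\pi(\mu^i)|\quad\text{for all }\lambda\in E\text{ and all polynomials }\pi\text{ of degree at most }L+1. \tag{4.2}$$
Spanners exist. Map each point to its vector of monomials, which has at most $N$ entries. Among these vectors choose a basis of their span with maximal volume. By Cramer's rule, each of the vectors has coefficients in $[-1,1]$ in this basis, which gives (4.2). This is the barycentric spanner of Awerbuch and Kleinberg (2004).

> **Algorithm 2. GBM-based challenger on input $(p,\Lambda',D)$**
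>
> 1. For each box that meets $\Lambda'$, choose a spanner of the intersection.
> 2. For each spanner point $\mu$ and each $s\in\{-s_0,s_0\}$, boost with class weights $\mu$ and base score $(1-s)\log p$. That is, minimize $\mathcal L_\mu((1-s)\log p+G)$ over $G\in\mathcal F_{s_0B}$ to accuracy $\theta D$.
> 3. If some run reaches a loss of at most $V_\mu(p)-\theta D$, return $\mu$ and the predictor of that run. Otherwise certify.

**Theorem 2.** *Fix $J$. Algorithm 2 is a $\theta$-challenger. With it, PSM outputs an $\varepsilon$-universal score for $\mathcal F_B$ after $O(BL^{4J+3})$ boosting runs and $O(B^2L^{4J+3}/\varepsilon)$ weak-learner calls in total. Evaluating the score takes $O(B^2L^{4J+6}/\varepsilon)$ tree evaluations and elementary operations.*

## 5 Lower Bounds

We first allow an arbitrary rule for combining models.

**Theorem 3.**

*(i) Let $\varepsilon\le10^{-4}/J$. There are distributions $P_j$ and a class $\mathcal F$ for which no function of the outputs of fewer than $\binom J2\lfloor\log_{1024}(1/(6J\varepsilon))\rfloor$ members is $\varepsilon$-universal.*

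*(ii) Let $J=2$, $B\ge1$ and $\varepsilon\le1/8$. There are distributions $P_j$ and a set $\mathcal H$ of stumps for which no function of the outputs of fewer than $B^2/(64\varepsilon)$ stumps is $\varepsilon$-universal for $\mathcal F_B$. The failure occurs at one fixed $\alpha$.*

The next theorem shows what is lost by insisting on additive models.

**Theorem 4.** *Fix $J$. There are constants $c_J,C_J>0$ such that the following hold for all sufficiently small $\varepsilon$.*

*(i) There are distributions $P_j$ and a set $\mathcal H$ such that, for $B\ge C_J\log(1/\varepsilon)$, every $\varepsilon$-sufficient pool for $\mathcal F_B$ has size at least*
$$c_J\,\varepsilon^{-(J+1)/2}\,\big(\log(1/\varepsilon)\big)^{-(J-1)/2}.$$

*(ii) For all $P_j$, all $\mathcal H$ and all $B\ge1$, there is an $\varepsilon$-sufficient pool of size at most*
$$C_J\,B^2\big(B+\log(1/\varepsilon)\big)^{(J-1)/2}\,\varepsilon^{-(J+1)/2}.$$

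**Remark 2.** At $B=C_J\log(1/\varepsilon)$, reweighting needs $\widetilde\Theta(\varepsilon^{-(J+1)/2})$ weak learners, while splicing needs $\widetilde O(1/\varepsilon)$. Part (i) puts no budget on the refitted coefficients. Its weak learners are bounded functions built for the proof, and we do not claim the same bound for trees of a fixed depth. Part (ii) combines classical tools and is included to show that the exponent is sharp.

## 6 Conclusion

For a fixed number of classes, one model serves all NPC levels with essentially as many trees as one level requires, provided that it may leave the additive form. Three questions remain open. The bounds on the number of models differ by a logarithm. We do not know whether the training cost can be made polynomial in $J$. Finally, our guarantees concern the cross-entropy problem (2.1), and do not compare the 0–1 error rates of the universal score with those of retrained models. The logarithmic factors in Theorem 2 are large, and we report no experiments.

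## References

- B. Awerbuch and R. Kleinberg. Adaptive routing with end-to-end feedback: distributed learning and geometric approaches. STOC, 2004.
- F. Bach. Self-concordant analysis for logistic regression. *Electronic Journal of Statistics*, 2010.
- F. Bach, D. Heckerman and E. Horvitz. Considering cost asymmetry in learning classifiers. *JMLR*, 2006.
- L. Breiman. Hinging hyperplanes for regression, classification, and function approximation. *IEEE Transactions on Information Theory*, 1993.
- M. Bressan, N. Brukhim, N. Cesa-Bianchi, E. Esposito, Y. Mansour, S. Moran and M. Thiessen. Of dice and games: a theory of generalized boosting. arXiv:2412.08012, 2024.
- E. Bronshtein and L. Ivanov. The approximation of convex sets by polyhedra. *Siberian Mathematical Journal*, 1975.
- Y. Cheng, G. Lan, S. Masiha and H. E. Romeijn. Projection-free functional constrained optimization for risk aversion and sparsity control. arXiv:2210.05108, 2022.
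- A. Chernov and V. Vovk. Prediction with expert evaluators' advice. ALT, 2009.
- I. Diakonikolas and M. Yannakakis. Succinct approximate convex Pareto curves. SODA, 2008.
- C. Elkan. The foundations of cost-sensitive learning. IJCAI, 2001.
- J. Giesen, J. Müller, S. Laue and S. Swiercy. Approximating concavely parameterized optimization problems. NeurIPS, 2012.
- I. Globus-Harris, M. Kearns and A. Roth. An algorithmic framework for bias bounties. FAccT, 2022.
- P. Gopalan, A. Kalai, O. Reingold, V. Sharan and U. Wieder. Omnipredictors. ITCS, 2022.
- P. Gopalan, L. Hu, M. Kim, O. Reingold and U. Wieder. Loss minimization through the lens of outcome indistinguishability. ITCS, 2023.
- L. Hu, I. Livni-Navon, O. Reingold and C. Yang. Omnipredictors for constrained optimization. ICML, 2023.
- M. Jaggi. Revisiting Frank–Wolfe: projection-free sparse convex optimization. ICML, 2013.
- M. Kim and J. Perdomo. Making decisions under outcome performativity. ITCS, 2023.
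- Z. Lin and Q. Deng. GBM-based Bregman proximal algorithms for constrained learning. arXiv:2308.10767, 2023.
- Y. Mansour, M. Mohri and A. Rostamizadeh. Domain adaptation with multiple sources. NeurIPS, 2008.
- *Post-hoc Pareto selection of trees for fairness-aware random forests.* arXiv:2612.41119.
- S. Shalev-Shwartz, N. Srebro and T. Zhang. Trading accuracy for sparsity in optimization problems with sparsity constraints. *SIAM Journal on Optimization*, 2010.
- Y. Tian and Y. Feng. Neyman–Pearson multi-class classification via cost-sensitive learning. arXiv:2111.04597, 2021.

## A Auxiliary Lemmas

The first lemma is the usual minimax passage from weighted objectives to simultaneous ones; compare Bressan et al. (2024).

**Lemma 1.** *If $\operatorname{gap}_\lambda(p)\le\varepsilon$ for all $\lambda\in\Lambda$, then $\log p$ is $\varepsilon$-universal.*

*Proof.* Fix $G\in\mathcal F$. Given $\mu\in\Sigma$, let $\lambda_j=\delta\max\{1,\lceil\mu_j/\delta\rceil\}$. Then $\lambda\in\Lambda$ and $\lambda-\delta\mathbf1\le\mu\le\lambda$. Since losses are nonnegative,
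$$\mathcal L_\mu(p^\lambda)\le V_\lambda(p)\le v(\lambda-\delta\mathbf1)+\varepsilon\le\mathcal L_\mu(G)+\varepsilon .$$
The function $\mathcal L_\mu(\log p+c)-\mathcal L_\mu(G)$ is linear in $\mu\in\Sigma$ and convex in $c\in[\log\delta,0]^J$. Its max–min value is at most $\varepsilon$. By the minimax theorem, so is its min–max value. ∎

The next two lemmas use the concavity bound
$$\log(1+tx)\ge t\log(1+x)\qquad(0\le t\le1,\ x>-1). \tag{A.1}$$

**Lemma 2 (Split and Transfer).** *For $j<k$, let $\gamma_{jk}=\lambda_j\mathbb E_j\log(1+u_{jk})+\lambda_k\mathbb E_k\log(1+u_{kj})$. Every $g_\mu^{jk}$ is a predictor, and*
$$\sum_{j<k}\gamma_{jk}\ge V_\lambda(p)-\mathcal L_\lambda(g),\qquad \mathcal L_\mu(g_\mu)\le V_\mu(p)-\max_{j<k}\kappa_{jk}(\mu)\gamma_{jk}^+ .$$

*Proof.* From (3.2) we have $u_{jj}=0$, $q_ju_{jk}=-q_ku_{kj}$, and $\sum_ku_{jk}=e_j/q_j>-1$. For fixed $j$, the nonzero numbers $u_{jk}$ all have the sign of $e_j$. So they are all nonnegative, or they all lie in $(-1,0]$. In either case the Weierstrass product inequality gives
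$$\prod_k(1+u_{jk})\ge1+\sum_ku_{jk}=g_j/q_j.$$
Take logarithms, apply $\lambda_j\mathbb E_j$, and sum over $j$. This proves the first inequality.

Write $\kappa=\kappa_{jk}(\mu)$. The two changes in (3.3) are the same multiple of $q_ju_{jk}$ and of $q_ku_{kj}$, so they cancel. The factors $\kappa\lambda_j/\mu_j$ and $\kappa\lambda_k/\mu_k$ lie in $(0,1]$, so all entries stay positive. By (A.1), $V_\mu(p)-\mathcal L_\mu(g_\mu^{jk})\ge\kappa\gamma_{jk}$. Since $p^\mu$ is also a candidate for $g_\mu$, the second inequality follows. ∎

**Lemma 3 (Merge).** *Merge performs at most $J\log J/\beta$ splices. Its output $\hat p$ has entries at least $\delta^3$, and $V_\mu(\hat p)\le\mathcal L_\mu(g_\mu)+2\beta$ for all $\mu\in\Lambda$.*

*Proof.* A splice preserves the sum of the entries. It multiplies $p'_j$ by the positive number
$$1+\mu_j\Big(\frac{(g_\mu)_j}{(p')^\mu_j}-1\Big).$$
By (A.1), it lowers $\sum_j\ell_j(p')$ by at least $V_\mu(p')-\mathcal L_\mu(g_\mu)>\beta$. This sum starts at $J\log J$ and is nonnegative, which bounds the number of splices.

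We have $\langle\mu,p'\rangle\ge\delta$ and $\|\mu\|_1\le2$. So adding $\delta^2/4$ to every entry multiplies $\langle\mu,p'\rangle$ by at most $1+\delta/2$. This raises $V_\mu$ by at most $\delta\le\beta$, and normalization does not change $V_\mu$. The final entries are at least $\delta^2/8\ge\delta^3$. ∎

The last lemma collects standard facts about GBMs. Part (b) is Maurey's sampling argument (see Shalev-Shwartz et al., 2010), and part (c) is the Frank–Wolfe rate (see Jaggi, 2013).

**Lemma 4.** *Let $B>0$ and $G\in\mathcal F_B$.*

*(a) For $\eta\in(0,1]$, there is $G'\in\mathcal F_B$ with intercepts in $[-2B-\log(J/\eta),0]$ such that $\ell_j(G')\le\ell_j(G)+\eta$ and $\ell_j(G')\le4B+\log(J^2/\eta)$ for all $j$.*

*(b) For each $k$, there is a random $\hat G\in\mathcal F_B$ with at most $k$ trees such that $\mathbb E\,\ell_j(\hat G)\le\ell_j(G)+2B^2/k$ for all $j$.*

*(c) For $\mu\in\Lambda$ and any score $Z$, the function $\mathcal L_\mu(Z+\cdot)$ can be minimized over $\mathcal F_B$ to accuracy $\eta$ with $O(1+B^2/\eta)$ weak-learner calls.*

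*Proof.* (a) Normalize the largest intercept to $0$, and raise the others to at least $-2B-\log(J/\eta)$. The softmax denominator was at least $e^{-B}$ and grows by at most $\eta e^{-B}$. No numerator decreases. The entries of the new score differ by at most $4B+\log(J/\eta)$, which gives the second bound.

(b) The second derivative of $\ell_j$ in a direction $u$ is an average of variances of $u$, so it is at most $\|u\|_\infty^2$. Write $G=c+B\,\mathbb Eh$ for a random $h\in\mathcal H$. Replace the $k$ copies of $(B/k)\mathbb Eh$, one at a time, by independent samples $(B/k)h$. Each change has mean zero and sup norm at most $2B/k$. It therefore costs at most $2B^2/k^2$ in expectation.

(c) Alternate exact minimization over the intercepts with a Frank–Wolfe step on $B\operatorname{conv}\mathcal H$. The gradient in the intercepts vanishes before each step, so the Frank–Wolfe gap bounds the current error $\epsilon_k$. A step of length $t\in[0,1]$ gives $\epsilon_{k+1}\le(1-t)\epsilon_k+4B^2t^2$. With $t=2/(k+2)$, induction gives $\epsilon_k\le16B^2/(k+2)$ for $k\ge1$. ∎

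## B Proof of Theorem 1

Put $U(\lambda)=V_\lambda(p)-b(\lambda)$. Call a maximal stretch with constant $D$ a *phase*. By (3.1), there are at most $L$ phases.

**Correctness.** The numbers $b(\lambda)$ never decrease. By Definition 4, they never exceed $v(\lambda-\delta\mathbf1)$. Initially $U\le2\log J=D$, and $U\le D$ holds again after each halving. So at termination every gap is at most $\varepsilon$, and Lemma 1 applies.

**Number of rounds.** Consider the first $T$ rounds, or all rounds if there are fewer. Mark the quantities of round $s$ by the index $s$. By Lemmas 2 and 3, for every $\mu\in\Lambda$ and every pair $j<k$, round $s$ increases $U(\mu)$ by at most
$$2\beta-\kappa^s_{jk}(\mu)(\gamma^s_{jk})^+.$$
Let $s_0\le t$ be rounds. At the start of the phase containing $s_0$, we have $U(\lambda^t)\le D_{s_0}$. Just before round $t$, we have $U(\lambda^t)>0$. Since $2\beta T=\varepsilon<D_{s_0}$, it follows that
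$$\sum_{s=s_0}^{t-1}\kappa^s_{jk}(\lambda^t)(\gamma^s_{jk})^+\le2D_{s_0}. \tag{B.1}$$

Fix $j<k$ and an integer $r\in[-L,L]$. Let $\mathcal I$ be the set of rounds with $i_j(\lambda^s)-i_k(\lambda^s)=r$, where $i_j$ is defined in Section 4. For $s\in\mathcal I$, put
$$a_s=2^{-i_j(\lambda^s)},\qquad \hat a_s=\max\{a_t:t\in\mathcal I,\ t\ge s\}.$$
For $s,t\in\mathcal I$, both $\lambda^t_j/\lambda^s_j$ and $\lambda^t_k/\lambda^s_k$ are at least $a_t/(2a_s)$. Hence $\kappa^s_{jk}(\lambda^t)\ge a_t/(2a_s)$.

The sequences $D_s$ and $\hat a_s$ are nonincreasing and take at most $L$ and $L+1$ values, respectively. So $\mathcal I$ splits into at most $2L$ consecutive segments on which both are constant.

Take a segment with first element $s_0$ and last element $s_1$. Choose $t\in\mathcal I$ with $t\ge s_1$ and $a_t=\hat a_{s_1}$. Every $s$ in the segment has $a_s\le a_t$, so $\kappa^s_{jk}(\lambda^t)\ge1/2$. By (B.1), the numbers $(\gamma^s_{jk})^+/D_s$ sum to at most $4$ over the segment with $s_1$ removed. Therefore
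$$\sum_{s\in\text{segment}}\min\{1,(\gamma^s_{jk})^+/D_s\}\le5.$$
Summing over segments, over $r$ and over pairs gives
$$\sum_s\sum_{j<k}\min\{1,(\gamma^s_{jk})^+/D_s\}\le\binom J2(2L+1)\cdot2L\cdot5\le15J^2L^2.$$
By Lemma 2, $\sum_{j<k}(\gamma^s_{jk})^+\ge\theta D_s$. Since $\theta\le1$, each round contributes at least $\theta$ to the left side. So the number of rounds considered is at most $15J^2L^2/\theta<T$. Thus round $T$ never occurs, and the algorithm terminates.

**Size.** Each $g_\mu$ is computed from $p$ and $g$ in $O(J)$ operations, and a splice takes $O(J)$ more. By Lemma 3, there are at most $TJ\log J/\beta=2T^2J\log J/\varepsilon$ splices in total. ∎

## C Proof of Corollary 1

Take $\theta=1/4$. The least $L$ satisfying (3.1) is $O(\log(J/\varepsilon))$.

For each $\lambda\in\Lambda'$, choose $G\in\mathcal F$ with $\mathcal L_{\lambda-\delta\mathbf1}(G)\le v(\lambda-\delta\mathbf1)+D/8$. Put $g=(\operatorname{softmax}G+\delta\mathbf1)/(1+J\delta)$. Then $\ell_j(g)\le\min\{\ell_j(G),L\}+J\delta$, and so
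$$\mathcal L_\lambda(g)\le\mathcal L_{\lambda-\delta\mathbf1}(G)+J\delta L+2J\delta\le v(\lambda-\delta\mathbf1)+D/4.$$
If $V_\lambda(p)-\mathcal L_\lambda(g)\ge D/4$ for some $\lambda$, return that pair. Otherwise every gap on $\Lambda'$ is at most $D/2$. This is a $1/4$-challenger, and Theorem 1 applies with $T=64J^2L^2$.

For $\mathcal F_B$, start from a minimizer of accuracy $D/16$ and apply Lemma 4(b) with $k=\lceil64B^2/\varepsilon\rceil$. Some realization has accuracy $D/8$. ∎

## D Proof of Theorem 2

Suppose $\lambda\in\Lambda'$ has $\operatorname{gap}_\lambda(p)>D/2$. We show that some run in Algorithm 2 succeeds.

**A bounded direction.** Choose a member of $\mathcal F_B$ whose loss $\mathcal L_{\lambda-\delta\mathbf1}$ is below $V_\lambda(p)-D/2$. Apply Lemma 4(a) to it with $\eta=J\delta$, and call the result $G$. Then
$$V_\lambda(p)-\mathcal L_\lambda(G)\ge D/2-2J\delta-J\delta(4B+2L)\ge3D/8. \tag{D.1}$$
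Let $u=G-\log p-\log\lambda$. The three terms are bounded in absolute value by $3B+L$, $3L$ and $L$. Hence $\|u\|_\infty\le R$.

For $\mu\in\Lambda$, define
$$r(\mu)=\sum_j\mu_j\mathbb E_j\big[u_j-\langle p^\mu,u\rangle\big],\qquad Q(\mu)=\sum_j\mu_j\mathbb E_j\operatorname{Var}_{p^\mu}(u),$$
$$\Gamma_\mu(s)=V_\mu(p)-\mathcal L_\mu(\log p+\log\mu+su).$$
Then $\Gamma_\mu(0)=0$ and $\Gamma_\mu'(0)=r(\mu)$. The quantity $-\Gamma_\mu''(s)$ is given by the formula for $Q(\mu)$, with $p^\mu$ tilted by $e^{su}$. Tilting changes each probability by a factor between $e^{-2R|s|}$ and $e^{2R|s|}$. Since $\operatorname{Var}_q(u)=\min_m\sum_kq_k(u_k-m)^2$, we get
$$e^{-2R|s|}Q(\mu)\le-\Gamma_\mu''(s)\le e^{2R|s|}Q(\mu).$$
This is a form of the self-concordance estimate of Bach (2010). Integrating twice, and using $\int_0^1(1-s)e^{-2Rs}ds\ge1/(4R)$, gives
$$\Gamma_\lambda(1)\le r(\lambda)-\frac{Q(\lambda)}{4R},\qquad \Gamma_\mu(s)\ge s\,r(\mu)-s^2Q(\mu)\quad\text{for }|s|\le\frac1{4R}. \tag{D.2}$$
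The left side of (D.1) equals $\Gamma_\lambda(1)$. Hence $r(\lambda)\ge3D/8+Q(\lambda)/(4R)$.

**Passing to a spanner point.** Let $\bar\lambda_j=2^{-i_j(\lambda)}$. For $\mu$ in the box of $\lambda$, put $x=\langle\bar\lambda-\mu,p\rangle/\langle\bar\lambda,p\rangle\in[0,1/2]$. Then
$$p^\mu=\frac{\mu\circ p}{\langle\bar\lambda,p\rangle}\sum_{i\ge0}x^i .$$
Keeping only the terms with $i<L$ multiplies $p^\mu$ by $1-x^L$. So on this box, $r$ is within $2R\delta$ of a polynomial in $\mu$ of degree at most $L+1$. By (3.1) and (4.1), $2(N+1)R\delta\le D/8$. By (4.2), some spanner point $\mu$ in this box satisfies
$$|r(\mu)|\ge\frac1N\Big(\frac D4+\frac{Q(\lambda)}{4R}\Big).$$
Within a box we have $\mu\le2\lambda$ and $p^\mu\le4p^\lambda$, so $Q(\mu)\le8Q(\lambda)$. Take $s=\pm s_0$ with the sign of $r(\mu)$. By (D.2),
$$\Gamma_\mu(s)\ge\frac{s_0D}{4N}+s_0Q(\lambda)\Big(\frac1{4NR}-8s_0\Big)=2\theta D .$$
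Since $\mathcal H$ is symmetric, the score $\log p+\log\mu+su$ belongs to $(1-s)\log p+\mathcal F_{s_0B}$. The run for $(\mu,s)$ therefore reaches a loss of at most $V_\mu(p)-\theta D$. All spanner points lie in $\Lambda'$, so Algorithm 2 is a $\theta$-challenger.

**Counting.** We have $T=O(L^2N^2R)=O(BL^{2J+3})$. There are at most $T+L$ challenger calls. Each makes at most $2N(L+1)^J$ runs, so there are $O(BL^{4J+3})$ runs. Since $s_0^2/\theta=1/(4R)$, Lemma 4(c) shows that a run takes
$$O\big(1+s_0^2B^2/(\theta D)\big)=O(B/\varepsilon)$$
weak-learner calls. Each returned predictor is computed from the current $p$ and its own $O(B/\varepsilon)$ trees. Theorem 1 bounds the remaining operations by $O(T^2/\varepsilon)$. ∎

## E Proof of Theorem 3

**(i)** Let $n=\lfloor\log_{1024}(1/(6J\varepsilon))\rfloor\ge1$ and $m=32^{-n}/(2J)$. For $j<k$ and $s\in[n]$, create a region $(j,k,s)$ with two points. One belongs to class $j$ and has mass $m32^s$. The other belongs to class $k$ and has mass $m32^{-s}$. This uses less than unit mass in each class. Put the remaining mass of each class in a one-point region of its own.

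Let $\lambda^{jks}$ have entries $32^{-s}$ at $j$, $32^s$ at $k$, and $0$ elsewhere. Under these weights, the infimum of the loss of a constant score on region $(j,k,t)$ is $mH(32^{|t-s|})$, where
$$H(x)=x\log(1+x^{-2})+x^{-1}\log(1+x^2).$$
Here $H(1)=2\log2>1.38$. For $i\ge1$ we have $H(32^i)\le8i\,32^{-i}$, so $2\sum_{i\ge1}H(32^i)<0.54$. Every other region contains at most one of the classes $j,k$, and there the infimum is $0$.

Hence there is a score $G^{jks}$, constant on every region except $(j,k,s)$, whose $\lambda^{jks}$-weighted loss is at most $0.58m$. Let $\mathcal F$ consist of these $\binom J2n$ scores.

Suppose $F$ is a function of the outputs of members other than $G^{jks}$. Then $F$ is constant on region $(j,k,s)$, so every shift of $F$ has weighted loss at least $1.38m$. Universality would imply $0.8m\le\varepsilon\|\lambda^{jks}\|_1\le2\varepsilon\,32^n$. This says $1024^n\ge1/(5J\varepsilon)$, which contradicts the choice of $n$.

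**(ii)** Let $\mathcal A=\{\pm1\}^n$ and $\gamma=8\varepsilon/B$. The coordinates are independent, with mean $\gamma$ under $P_1$ and mean $-\gamma$ under $P_2$. The stumps are $\pm(a_i,0)$. As $n\to\infty$, both class losses of $G=(B/n)\sum_i(a_i,0)$ tend to $\log(1+e^{-8\varepsilon})\le\log2-3\varepsilon$. Fix $n$ so that both are at most $\log2-2\varepsilon$, and take $\alpha_j=\ell_j(G)$.

Draw the label uniformly. Its mutual information with any $k$ coordinates is at most
$$k\,\mathrm{KL}\big(\mathrm{Ber}(\tfrac{1+\gamma}2)\,\|\,\mathrm{Ber}(\tfrac12)\big)\le k\gamma^2.$$
So any function of these coordinates has average class loss at least $\log2-k\gamma^2$. Meeting both levels within $\varepsilon$ forces $k\ge\varepsilon/\gamma^2=B^2/(64\varepsilon)$. ∎

## F Proof of Theorem 4

Constants $c$ and $C$, and those implicit in $O(\cdot)$ and $\asymp$, depend only on $J$.

### F.1 The lower bound

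We make the optimal residuals depend on the class weights through hinge functions. Combinations of hinges then isolate single weight vectors, and each such vector is given weak learners that help only there. Writing Fourier modes as sums of hinges is classical (Breiman, 1993).

Put $d=J-1$ and $K=\lceil2J\log(1/\varepsilon)\rceil$. An integer $M\ge2$ is fixed in Step 1. A constant $a\in(0,1/(12d)]$, depending only on $J$, is fixed in Step 3.

**Step 1: an identity for hinges.** Let $I=\{M,\dots,2M-1\}^d$. Let $\mathcal K$ be the set of integers in $[dM^2/4,\,6dM^2]$, and let $\Omega=I\times\mathcal K$. Fix a smooth function $\chi$ that equals $1$ on $[d,4d]$ and vanishes outside $[d/2,5d]$. For $\nu,\tau\in I$, put
$$\phi_{\nu,\tau}(k)=\chi(k/M^2)\cos\big(2\pi(k-\langle\nu,\tau\rangle)/M\big).$$
Its central second difference satisfies $|\partial^2\phi_{\nu,\tau}|\le C_0/M^2$. Define
$$\zeta_\tau(\nu,k)=-M^2\,\partial^2\phi_{\nu,\tau}(k)/C_0\in[-1,1].$$
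For an integer $n$ and a finitely supported $\phi$, summation by parts gives $\sum_k\partial^2\phi(k)\min\{n,k\}=-\phi(n)$. Hence, for $\tau,\tau'\in I$,
$$\sum_{(\nu,k)\in\Omega}\zeta_{\tau'}(\nu,k)\frac{\min\{\langle\nu,\tau\rangle,k\}}{M^2}=\frac1{C_0}\sum_{\nu\in I}\cos\frac{2\pi\langle\nu,\tau-\tau'\rangle}{M}=\frac{M^d}{C_0}\mathbf 1(\tau=\tau'). \tag{F.1}$$
Set $m_0=a/(K|\Omega|)$ and $\gamma=2m_0M^d/C_0\asymp1/(KM^2)$. Let $M$ be the largest integer with $\gamma\ge8J\varepsilon$, and let $n_0=\lceil J/\gamma\rceil$. Then $\gamma\asymp\varepsilon$ and $M\asymp(K\varepsilon)^{-1/2}$.

**Step 2: the instance.** Each point belongs to exactly one class. Class $j$ has the following points.

- One *anchor* point, of mass $1/4$.
- One point in each *cell* $\omega=(\nu,k)\in\Omega$, of mass $m_0m_j(\omega)$. Here $m_j(\omega)=\nu_j/M$ for $j\le d$, and $m_J(\omega)=k/M^2$. These numbers lie in $[1/4,6d]$.
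- *Noise* points indexed by $\xi\in\{\pm1\}^{I\times[n_0]}$. They share the remaining mass, which is at least $1/4$, equally.

At a point of class $j$, each weak learner outputs a multiple of the $j$th unit vector. We call this multiple its *margin*. The set $\mathcal H$ consists of the following learners and their negatives. Unlisted margins are zero.

- The *anchor learner* has margin $1/K$ on anchors and $-1$ on all cell points.
- For each $\sigma\in\{\pm1\}^\Omega$, a *sign learner* has margin $\sigma_\omega$ on the points of classes $1,\dots,d$ in cell $\omega$, and margin $-\sigma_\omega$ on the point of class $J$.
- For $\tau\in I$ and $i\in[n_0]$, the *private learner* $h_{\tau i}$ has margin $\zeta_\tau(\omega)$ on all points of cell $\omega$, and margin $\xi_{\tau i}$ on the noise points indexed by $\xi$.

Let $\varphi(s)=\log(1+e^s)$. With intercept vector $b$ and margin $u$, a point of class $j$ has loss $\varphi(\kappa_j-u)$, where $\kappa_j=\log\sum_{k\ne j}e^{b_k-b_j}$.

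Now fix $\tau\in I$, and let $\lambda=(\tau/M,1)\in[1,2]^J$. Consider any additive model with $\mathcal L_\lambda\le\mathcal L_\lambda(0)\le2J\log J$. Jensen's inequality on the noise points gives $\varphi(\kappa_j)\le8J\log J$ for every $j$. So all entries of $\operatorname{softmax}b$ are bounded below, and
$$|\kappa_j|\le C_1\quad\text{for all }j. \tag{F.2}$$
The constant $C_1$ does not depend on $a$.

**Step 3: the best model without private learners.** Such a model has intercepts, an anchor coefficient $y$, and a free shift $x_\omega$ in each cell. Cell $\omega$ contributes $m_0$ times
$$\sum_{j\le d}\lambda_jm_j(\omega)\varphi(\kappa_j+y-x_\omega)+m_J(\omega)\varphi(\kappa_J+y+x_\omega). \tag{F.3}$$
On the set where $\mathcal L_\lambda\le\mathcal L_\lambda(0)$, expression (F.3) is at least $(y-C_1)/2$, which gives $y\le CK$. On the same set the anchors bound $y$ from below, and then (F.3) bounds each $x_\omega$. So a minimizer $G_0$ exists. Let $v_0$ be its loss and $y_0\le CK$ its anchor coefficient.

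Fix the intercepts of $G_0$, and let $W_\omega(y)$ be the minimum of (F.3) over $x_\omega$. At the minimizing shift $x$, stationarity and the envelope theorem give
$$\sum_{j\le d}\lambda_jm_j(\omega)\varphi'(\kappa_j+y-x)=m_J(\omega)\varphi'(\kappa_J+y+x)=\tfrac12W_\omega'(y).$$
We have $0<\varphi'<1$ and $\sum_{j\le d}\lambda_jm_j(\omega)=\langle\nu,\tau\rangle/M^2$. Use the first expression when $x\le0$ and the second when $x\ge0$. For $y\ge0$, this gives
$$W_\omega'(y)=\frac{2\min\{\langle\nu,\tau\rangle,k\}}{M^2}+O(e^{-y}). \tag{F.4}$$
The same two expressions give $c\le W_\omega'(y)\le Ce^{y-|x|}$. Hence $|x|\le y+C$.

Stationarity of $G_0$ in $y$ reads
$$\frac1{4K}\sum_j\lambda_j\varphi'(\kappa_j-y_0/K)=m_0\sum_\omega W'_\omega(y_0)\le\frac{12da}K .$$
Choose $a$ so small that $12da<\varphi'(-C_1-1)/4$. Then $y_0\ge K$.

**Step 4: private learners help.** Add $n_0^{-1}\sum_ih_{\tau i}$ to $G_0$, and optimize the cell shifts again. Call the result $G^*$. In cell $\omega$, this replaces $y_0$ by $y_0-\zeta_\tau(\omega)$. By (F.4) and (F.1), the loss on the cells falls by $\gamma+O(e^{-K})$. Since $\varphi''\le1/4$, the loss on the noise points rises by at most $J/(4n_0)\le\gamma/4$. So for small $\varepsilon$,
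$$\mathcal L_\lambda(G^*)\le v_0-\gamma/2 .$$
A cube is the convex hull of its vertices, so the cell shifts use a budget of $\max_\omega|x_\omega|$. The total budget of $G^*$ is at most $y_0+\max_\omega|x_\omega|+1\le CK$. Thus $G^*\in\mathcal F_B$ whenever $B\ge C_J\log(1/\varepsilon)$.

**Step 5: many private learners are needed.** Let $S$ be $\varepsilon$-sufficient. Then some $G'\in\mathbb R^J+\operatorname{span}S$ satisfies
$$\mathcal L_\lambda(G')\le\mathcal L_\lambda(G^*)+2J\varepsilon\le v_0-\gamma/4.$$
Let $z=(z_{\tau'i})$ be its coefficients on the private learners. Let $\tilde G$ be $G'$ with its margins on the noise points set to zero.

The derivative of $\mathcal L_\lambda$ at $G_0$ vanishes along the intercepts, the anchor learner and the sign learners. By convexity, (F.4) and (F.1),
$$\mathcal L_\lambda(\tilde G)\ge v_0-\sum_{\tau',i}z_{\tau'i}\rho_{\tau'},\qquad \rho_{\tau'}=m_0\sum_\omega\zeta_{\tau'}(\omega)W'_\omega(y_0)=\gamma\mathbf1(\tau'=\tau)+O(e^{-K}).$$

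On the noise points, $G'$ has the symmetrically distributed margin $X=\langle z,\xi\rangle$. Its intercepts satisfy (F.2). For $|\kappa|\le C_1$, the even convex function $\frac12[\varphi(\kappa+x)+\varphi(\kappa-x)]-\varphi(\kappa)$ is at least $c\min\{x^2,|x|\}$. The Paley–Zygmund inequality gives $\Pr(|X|\ge\|z\|_2/2)\ge3/16$. Therefore
$$\mathcal L_\lambda(G')\ge\mathcal L_\lambda(\tilde G)+c\min\{\|z\|_2^2,\|z\|_2\}.$$

Let $\varrho$ be the Euclidean norm of the vector with one entry $\rho_{\tau'}$ for each private learner $h_{\tau'i}$ that occurs in $S$ up to sign. The last three displays give
$$\gamma/4\le\varrho\|z\|_2-c\min\{\|z\|_2^2,\|z\|_2\}.$$
If $\varrho\le c$, the right side is at most $\varrho^2/(4c)$, so $\varrho^2\ge c\gamma$. If $\varrho>c$, the same bound holds for small $\varepsilon$.

Let $n_\tau$ count the learners $h_{\tau i}$ that occur in $S$ up to sign. Then
$$\varrho\le\gamma\sqrt{n_\tau}+Ce^{-K}\sqrt{M^dn_0}\le\gamma\sqrt{n_\tau}+C\varepsilon^3.$$
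Hence $n_\tau\ge c/\gamma$. This holds for every $\tau\in I$, so
$$|S|\ge cM^d/\gamma\asymp K^{-(J-1)/2}\varepsilon^{-(J+1)/2}.\qquad∎$$

### F.2 The upper bound

Let $R'=4B+\log(J^2/\varepsilon)$. Let $\mathcal C$ be the set of vectors in $[0,R']^J$ that are entrywise at least $(\ell_j(G))_j$ for some $G\in\mathcal F_B$ with intercepts in $[-2B-\log(J/\varepsilon),0]$. This set is compact and convex. By Lemma 4(a), for every $G\in\mathcal F_B$ it contains a point that is entrywise at most $(\ell_j(G)+\varepsilon)_j$.

We use the theorem of Bronshtein and Ivanov (1975): a compact convex subset of $\mathbb R^J$ of diameter $\Delta\ge\varepsilon$ contains $O((\Delta/\varepsilon)^{(J-1)/2})$ points whose convex hull is within Hausdorff distance $\varepsilon$ of it. This gives $O((R'/\varepsilon)^{(J-1)/2})$ such points of $\mathcal C$. For each point take a corresponding $G$.

Apply Lemma 4(b) to $G$ with $k=\lceil2B^2/\varepsilon\rceil$. By Carathéodory's theorem, the expected loss vector of $\hat G$ is a convex combination of the loss vectors of $J+1$ realizations. The same combination of the realizations uses at most $(J+1)k$ trees. By convexity, its class losses exceed those of $G$ by at most $\varepsilon$.

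Let $S$ collect the trees used for all the chosen points. Convex combinations of these sparse models show that $S$ is $3\varepsilon$-sufficient. Its size is $O\big((B^2/\varepsilon)(R'/\varepsilon)^{(J-1)/2}\big)$. Replacing $\varepsilon$ by $\varepsilon/3$ completes the proof. ∎
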